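# The Memory Cost of Combining Memory-Universality with Universal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor for a bounded stationary process is learned from $N$ observations and judged by its integrated mean-squared error. Modha and Masry constructed *memory-universal* estimators, which converge at polynomial rates on mixing processes of unknown finite memory. They distinguished this property from *universal consistency*, that is, convergence on all ergodic processes. We ask how many past values the learned predictor must read in order to have both properties. We show that a memory of $p_N$ suffices if and only if $p_N/\ln N\to\infty$. More precisely, the smallest worst-case limiting error of a memory-universal estimator over ergodic processes is exactly $\Phi(\gamma\limsup(\ln N)/p_N)$. Here $\gamma$ is the exponent in the rate, and $\Phi$ is given by the sharp form of Pinsker's inequality. The lower bound already holds on first-order Markov processes. The same law, with $\gamma=1$, holds for binary processes, where inconsistency below the threshold is generic.

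KEY WORDS: Time series prediction, memory-universality, universal consistency, ergodic processes, Markov processes, order selection, Pinsker's inequality, Baire category.

## I Introduction

A forecasting rule is often fitted to one record and then applied to other stretches of the same process. Two lengths matter: the size $N$ of the record, and the number of past values that the fitted rule reads, which we call its *memory*.

Let $\{X_i\}_{i=-\infty}^{\infty}$ be a stationary process with values in $[-1,1]$ and law $P$. Its predictor function is $m^P=E_P[X_0\mid X_{-1},X_{-2},\dots]$. Following Modha and Masry [11], we estimate this function from $X_1,\dots,X_N$ and measure the error in $L^2(P)$. One may want two things of an estimator.

1. *Memory-universality.* Suppose that $P$ is exponentially strongly mixing and that $m^P$ is a smooth function of $q$ lags, with $q$ unknown. The estimator should attain the rate that [11] obtains when $q$ is known.
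2. *Universal consistency.* The error should tend to zero for every ergodic $P$.

Modha and Masry achieve the first property with a memory that may grow arbitrarily slowly, and they note that their estimators lack the second. The second can also be achieved with arbitrarily slowly growing memory [2, 13, 16]. This suggests the question of the present paper.

> How much memory does an estimator need in order to have both properties?

We determine the exact trade-off (Theorem 3.1). In particular, the two properties are compatible if and only if the memory may grow faster than $\ln N$. The cap $\log N$ suggested in [11] is just too small, whatever method of estimation is used. This remains true if the process is known to be first-order Markov, although the extra lags are then irrelevant to the true predictor.

The logarithm arises as follows. A rule with error $N^{-\gamma}$ under a process $Q$ must follow $m^Q$ outside a set of $Q$-probability about $N^{-\gamma}$. If $Q'$ has divergence rate $\kappa$ from $Q$, then the typical windows of length $p$ from $Q'$ have total $Q$-probability about $e^{-\kappa p}$. When $\kappa p<\gamma\ln N$, the rule is therefore forced to apply $m^Q$ to windows from $Q'$. The main work is to build a single ergodic process in which this confusion occurs with probability near one at infinitely many sample sizes. For the matching upper bound, we let the fitted rule monitor its own errors on the window and replace it when the evidence against it is strong enough.

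Earlier work, and the sources of the techniques, are discussed in Remarks 6.1 and 6.2.

Section II fixes notation. Section III treats real-valued processes, and Section IV treats binary processes. Section V states the general upper and lower bounds behind both. Section VI is a discussion, and Section VII contains the proofs.

## II Preliminaries

A *process* is a stationary probability measure $P$ on $[-1,1]^{\mathbf Z}$. Write $X_{(i,j)}=(X_i,\dots,X_j)$. A *predictor* is a Borel function $f$ of a past $(\dots,x_{-2},x_{-1})$, with values in $[-1,1]$. It has *memory* $p$ if it depends only on $x_{(-p,-1)}$. We write $f[t]=f(X_{(-\infty,t-1)})$ and abbreviate $f[0]$ to $f$. Put $r_P(f,g)=E_P(f-g)^2$.

An *estimator* assigns to each sample $X_{(1,N)}$ an integer $\tilde p_N\ge1$ and a predictor $\hat m_N$ with memory $\tilde p_N$. We require $\tilde p_N$ to be Borel in the sample, and $\hat m_N$ to be jointly Borel in the sample and the past. The *risk* and the *residual risk* are

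$$R_N(P)=E_P\big[r_P(\hat m_N,m^P)\big],\qquad B=\sup_{P\ \text{ergodic}}\ \limsup_{N\to\infty}R_N(P).\tag{1}$$

As in [11], the predictor is thus evaluated on a past independent of the sample. Always $0\le B\le4$, and universal consistency means $B=0$.

For $u,v\in(-1,1)$, the divergence between the laws on $\{-1,1\}$ with means $v$ and $u$ is

$$d(v\|u)=\frac{1+v}{2}\ln\frac{1+v}{1+u}+\frac{1-v}{2}\ln\frac{1-v}{1-u}.$$

Define

$$\Phi(\kappa)=\sup\{(u-v)^2:\ d(v\|u)\le\kappa\},\qquad 0\le\kappa\le\infty.\tag{2}$$

Fedotov, Harremoës, and Topsøe [5] found the least divergence $\kappa$ compatible with a given $L^1$ distance $V=|u-v|$. Their result says that $\Phi(\kappa)=V^2$ along the curve

$$V=t\Big[1-\Big(\coth t-\frac1t\Big)^2\Big],\qquad \kappa=\ln\frac{t}{\sinh t}+t\coth t-\frac{t^2}{\sinh^2t},\qquad t>0,$$

both of whose coordinates increase with $t$. Differentiation gives $d\kappa/dV=t$. Hence $\Phi'(\kappa)=2[1-(\coth t-1/t)^2]$, which is positive and decreasing. So $\Phi$ is continuous, strictly increasing, and concave, with

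$$\Phi(0)=0,\qquad \Phi(\kappa)\sim2\kappa\ \ (\kappa\to0),\qquad \Phi(\infty)=4.$$

## III Prediction of Real-Valued Processes

### A Memory-Universality

Fix $\beta,c>0$ and put $\gamma=\beta/(\beta+1)$. The following condition collects Assumptions 2.1, 3.2, 4.1, and 4.2 of [11].

**ASSUMPTION 3.1 (memory $q$, smoothness $s$)**

*(a) The strong mixing coefficients of $P$ satisfy $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$ for some $\bar\alpha<\infty$.*

*(b) The function $m^P$ has a version with memory $q$ whose partial derivatives of total order $s$ exist and are square-integrable.*

*(c) The vector $X_{(1,q)}$ has a bounded density.*

In this section, an estimator is called *memory-universal* if, for all $q,s\ge1$ and every $P$ satisfying Assumption 3.1,

$$R_N(P)=O\Big(\big((\ln N)/N\big)^{\gamma\,2s/(2s+q)}\Big).\tag{3}$$

The constant may depend on $P$. By [11, Theorem 4.2], for every sequence $k_1(N)\uparrow\infty$ with $k_1=O(\ln N)$, the complexity regularized Legendre estimator with $\tilde p_N\le k_1(N)$ is memory-universal.

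### B The Exact Trade-off

**THEOREM 3.1 (memory and residual risk)** *Let $p_N\to\infty$ be positive integers, and put*

$$\kappa=\gamma\,\limsup_{N\to\infty}\frac{\ln N}{p_N}\in[0,\infty].$$

*(a) Every memory-universal estimator with $\tilde p_N\le p_N$ has $B\ge\Phi(\kappa)$. This holds even if the supremum in (1) is restricted to ergodic first-order Markov processes for which $X_0$ has a bounded density.*

*(b) Some memory-universal estimator with $\tilde p_N\le p_N$ satisfies $\limsup_NR_N(P)\le\Phi(\kappa)$ for every process $P$.*

The proof is given in Subsection VII.E. Since $\Phi$ vanishes only at zero, we obtain the following.

**COROLLARY 3.1** *A memory-universal and universally consistent estimator with $\tilde p_N\le p_N$ exists if and only if $p_N/\ln N\to\infty$.*

For example, if $p_N\sim K\ln N$ with $K$ large, the best residual risk is about $2\gamma/K$. If $\beta=1$ and $p_N\sim\ln N$, it is $\Phi(1/2)>0.9$. For comparison, the predictor that always returns zero has risk at most $1$.

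## IV Prediction of Binary Processes

The same cost appears when smoothness plays no role and only the memory and finitely many parameters are unknown.

### A Markov Chains of Unknown Order

Let $\mathcal M$ be the compact metrizable space of processes on $\{-1,1\}^{\mathbf Z}$, with the weak topology. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal M$.

Call a predictor on binary pasts *interior* if it has finite memory and takes values in $(-1,1)$. An interior $g$ is the predictor function of exactly one $Q_g\in\mathcal M$. This process is a finite-order Markov chain with positive transition probabilities, and we call it a *positive chain*.

In this section, an estimator is *memory-universal* if $R_N(Q)=O(1/N)$ for every positive chain $Q$, and the supremum in (1) is over binary processes.

### B The Trade-off and Generic Inconsistency

**THEOREM 4.1 (binary trade-off)** *Let $p_N\to\infty$ and $\kappa=\limsup_N(\ln N)/p_N$. The minimum of $B$ over memory-universal estimators with $\tilde p_N\le p_N$ is $\Phi(\kappa)$.*

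**THEOREM 4.2 (generic inconsistency)**

*(a) For any memory-universal estimator with $\tilde p_N\le p_N$, and with $\kappa$ as in Theorem 4.1, a generic $P\in\mathcal M$ is ergodic and satisfies $\limsup_NR_N(P)\ge4(1-e^{-\kappa})^2$.*

*(b) Suppose instead that, under every positive chain, $R_N\to0$ and $\tilde p_N$ is bounded in probability. Then a generic $P\in\mathcal M$ is ergodic and satisfies $\limsup_NR_N(P)=4$.*

Both theorems are proved in Subsection VII.E.

**REMARK 4.1 (order consistency)** Remark 6.5 of [11] asks whether the selected memory converges to the true one. We do not decide this for the selector in [11]. Part (b) shows what such convergence costs in the binary case. An estimator that consistently finds both the order and the predictor of every positive chain has the largest possible limiting error on a generic ergodic process.

## V Abstract Framework

### A A Scheme for Safeguarding a Predictor

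List as $g^1,g^2,\dots$ all polynomials with rational coefficients in finitely many past values, clipped to $[-1,1]$. Insert copies of zero where needed so that $g^k$ has memory $k$. The Stone–Weierstrass theorem gives

$$\inf_k r_P(g^k,m^P)=0\quad\text{for every process }P.\tag{4}$$

Figure 1 converts any predictor $f$ into a predictor $f^*$ with a longer memory.

> **Inputs:** A predictor $f$ with memory $p$, an integer $w\ge1$, and a real number $\kappa>0$.
>
> Put $g^0=f$, $K=\lfloor\sqrt w\rfloor$, $b=w\Phi(\kappa)+\sqrt w$, and $\ell_{k,t}=(X_t-g^k[t])^2$.
>
> **Scheme:**
>
> 1. (monitoring) Let $\tau\le\infty$ be the first $n\ge1$ such that $\sum_{t=1}^n(\ell_{0,t}-\ell_{k,t})>b$ for some $1\le k\le K$.
> 2. (forecasting) For $1\le t\le\tau$, put $\hat X_t=f[t]$. For $t>\tau$, let $\hat X_t$ be the average of $g^0[t],\dots,g^K[t]$ with weights proportional to $\exp(-\frac18\sum_{\tau<i<t}\ell_{k,i})$.
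> 3. (shifting) Since $\hat X_t$ is determined by $X_{(-\infty,t-1)}$, write $\hat X_t=F^t[t]$ for a predictor $F^t$.
>
> **Output:** The predictor $f^*=w^{-1}\sum_{t=1}^wF^t$, which has memory $w-1+\max\{p,K\}$.

*Figure 1: Construction of the safeguarded predictor.*

**THEOREM 5.1** *Put $\varepsilon_w=144\,w^{-1/2}\ln(1+\sqrt w)$. For every process $P$,*

$$r_P(f^*,m^P)\le(1+\varepsilon_w)\,r_P(f,m^P)+\varepsilon_we^{-\kappa w},\tag{5}$$

$$r_P(f^*,m^P)\le\Phi(\kappa)+\varepsilon_w+\min_{1\le k\le K}r_P(g^k,m^P).\tag{6}$$

The proof is in Subsection VII.A.

### B Lower Bounds

The lower bounds use only the relation between the accuracy of an estimator and its memory. For $0<\kappa<\infty$, call an estimator *$\kappa$-accurate* on a class of processes if there is an infinite set $\mathcal N$ of sample sizes such that, for every $Q$ in the class,

$$e^{\kappa\tilde p_N}\,r_Q(\hat m_N,m^Q)\to0\quad\text{in $Q$-probability as }N\to\infty\text{ in }\mathcal N.\tag{7}$$

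For $P\in\mathcal M$ with entropy rate $H(P)$, and for an interior predictor $u$, put

$$D_u(P)=E_P\ln\frac{2}{1+uX_0}-H(P)=E_P\,d(m^P\|u).\tag{8}$$

The next theorem says that an accurate estimator can be driven toward any prescribed wrong answer within divergence $\kappa$.

**THEOREM 5.2** *Let an estimator be $\kappa$-accurate on the positive chains, and let $u$ be interior. Every $P$ in some dense $G_\delta$ subset of $\mathcal K_u=\{P\in\mathcal M:D_u(P)\le\kappa\}$ is ergodic and satisfies*

$$\liminf_{N\to\infty}E_P[r_P(\hat m_N,u)]=0,\quad\text{and hence}\quad\limsup_{N\to\infty}R_N(P)\ge r_P(u,m^P).\tag{9}$$

Call a real-valued process $Q$ *simple* if it is first-order Markov and finitely dependent, its finite-dimensional laws have bounded densities, and $m^Q$ has a $C^\infty$ version with memory one.

**THEOREM 5.3** *Let an estimator be $\kappa$-accurate on the simple processes. Then $\sup_P\limsup_NR_N(P)\ge\Phi(\kappa)$, where $P$ ranges over the ergodic first-order Markov processes for which $X_0$ has a bounded density.*

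These theorems are proved in Subsections VII.C and VII.D.

## VI Discussion

**REMARK 6.1 (related works)** To our knowledge, neither the logarithmic threshold nor the exact trade-off has appeared before. The closest results are the following.

- Ornstein [16], Algoet [2], Morvai, Yakowitz, and Györfi [14], and Morvai, Yakowitz, and Algoet [13] recover the conditional mean of any bounded ergodic process from a growing segment of its past. In the setting of (1), these are universally consistent estimators that ignore the training sample. Ryabko [19] and Han, Jiang, and Wu [8] obtain rates from universal codes, with the whole record available to the forecast. Our results determine how much of the past is needed to retain both guarantees.

- Györfi, Morvai, and Yakowitz [7, Theorem 4] show that a partitioning estimate of the autoregression function can be inconsistent in integrated error. Adams and Nobel [1] and Nobel [15] rule out universally consistent density and regression estimates from ergodic samples. In those problems the argument of the estimate has a fixed dimension. Theorems 3.1 and 4.1 cover all memory-universal estimators, allow the dimension to grow, and give the exact limiting error.

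- Sharan et al. [20] and Park and Tu [17] bound the error caused by truncating the past. That error tends to zero for each process here, and it is zero for the processes in Theorem 5.3.

- Mohri et al. [12] show that a bounded-context model cannot in general be made robust to adversarial sequences while keeping its context length and approximately keeping its law. For general input processes, Hanneke [9] separates rules fixed after training from rules that may adapt to the test inputs. These results are related in spirit but concern different criteria.

**REMARK 6.2 (sources of the techniques)** Following a default forecaster until it falls behind is a device from online learning; see Even-Dar et al. [4]. Györfi and Lugosi [6] use exponential weights for universal prediction, and averaging over window lengths is used in [8]. Lemma 7.2 is the change of measure behind Stein's lemma. Hiding structure at fine scales and building a counterexample in stages are familiar from [1, 7, 15]. The new ingredients are the families of mutually confusable processes with controlled divergence rate (Lemmas 7.3 and 7.5) and the matching choice of threshold in Figure 1.

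**REMARK 6.3 (other rates)** The value $\gamma=\beta/(\beta+1)$ is inessential. The proof of Theorem 3.1(a) applies to any $\gamma>0$ in (3). The proof of (b) applies to any $\gamma$ attainable with an arbitrarily slowly growing memory cap. Moreover, (5) preserves the leading constant in the risk whenever that risk is of order at least $e^{-\kappa w}$.

**REMARK 6.4 (scope)** Theorem 3.1(a) uses the fact that Assumption 3.1 places no known bound on $\bar\alpha$, on the density, or on the derivatives. It does not cover the neural network class of [11, Section III], whose spectral norm has a known bound. All our lower bounds concern the integrated risk (1), and not the error in forecasting the immediate continuation of the sample.

## VII Derivations

Auxiliary symbols are local to each subsection.

### A Proof of Theorem 5.1

**LEMMA 7.1** *Let $\lambda=1/\Phi'(\kappa)$ and $\Lambda=\lambda\Phi(\kappa)-\kappa$. Then $\Lambda\ge0$. If $X\in[-1,1]$ has mean $u$ and $y$ is real, then*

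$$E\exp\{\lambda[(X-u)^2-(X-y)^2]\}\le e^{\Lambda}.$$

PROOF: By concavity, $\lambda\Phi(x)-x\le\Lambda$ for all $x\ge0$. Taking $x=0$ gives $\Lambda\ge0$. If $|u|=1$, then $X=u$ and the claim follows.

Suppose $|u|<1$. The function $\Delta(x)=(x-u)^2-(x-y)^2$ is affine, so $e^{\lambda\Delta}$ is convex. We may therefore assume $X\in\{-1,1\}$. Let $v$ be the mean of the law obtained by tilting the law of $X$ by $e^{\lambda\Delta}$. Then

$$\ln Ee^{\lambda\Delta(X)}=\lambda\Delta(v)-d(v\|u)\le\lambda(v-u)^2-d(v\|u)\le\lambda\Phi(d(v\|u))-d(v\|u)\le\Lambda.\qquad\square$$

PROOF OF THEOREM 5.1: Write $m=m^P$, $r=r_P(f,m)$, and $c_K=8\ln(K+1)$.

For $|x|\le1$, the function $y\mapsto e^{-(x-y)^2/8}$ is concave on $[-1,1]$. By the regret bound for exponential weights [3, Section 3.3], the total loss of $\hat X_t$ over $\tau<t\le w$ exceeds that of each $g^k$, $0\le k\le K$, by at most $c_K$. Up to time $\min\{\tau,w\}$, the loss of $f$ exceeds that of each $g^k$ by at most $b+4$.

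Stationarity and orthogonality give

$$E(X_t-\hat X_t)^2-E\ell_{k,t}=r_P(F^t,m)-r_P(g^k,m).$$

Summing over $t$ and using convexity, we obtain

$$r_P(f^*,m)\le r_P(g^k,m)+\frac{b+4+c_K}{w},\qquad r_P(f^*,m)\le r+\frac{c_K}{w}P\{\tau\le w\}.\tag{10}$$

The first inequality implies (6).

To bound $P\{\tau\le w\}$, write $\sum_{t=1}^n(\ell_{0,t}-\ell_{k,t})=A_n+M_n+D^k_n$, where

$$A_n=\sum_{t=1}^n(m[t]-f[t])^2,\qquad M_n=2\sum_{t=1}^n(m[t]-f[t])(X_t-m[t]),$$

$$D_n^k=\sum_{t=1}^n\big[(X_t-m[t])^2-\ell_{k,t}\big].$$

Markov's inequality gives $P\{A_w>\sqrt w/2\}\le2\sqrt w\,r$. The sequence $M_n$ is a martingale with $EM_w^2\le4wr$, so Kolmogorov's inequality gives $P\{\max_{n\le w}M_n>\sqrt w/2\}\le16r$.

By Lemma 7.1, applied conditionally on the past, $\exp(\lambda D^k_n-n\Lambda)$ is a nonnegative supermartingale starting at one. If $D_n^k>w\Phi(\kappa)$ for some $n\le w$, this supermartingale exceeds $e^{\kappa w}$. That event has probability at most $e^{-\kappa w}$. Therefore

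$$P\{\tau\le w\}\le18\sqrt w\,r+Ke^{-\kappa w},$$

and (5) follows from (10). $\square$

### B A Change of Measure

**LEMMA 7.2** *Suppose that (7) holds for a process $Q$, and fix a version of $m^Q$ with finite memory $q$. Let $Q'$ be a process under which the law of $X_{(-n,-1)}$ has a density $\rho_n$ with respect to its law under $Q$, for every $n$. If $\limsup_nn^{-1}\ln\rho_n<\kappa$ holds $Q'$-almost surely, then*

$$E_Q\big[r_{Q'}(\hat m_N,m^Q)\big]\to0\quad\text{as }N\to\infty\text{ in }\mathcal N.$$

PROOF: The variable $\rho^*=\sup_ne^{-\kappa n}\rho_n$ is finite $Q'$-almost surely. Let $f$ have memory $p$, put $n=p+q$, and split according to whether $\rho_n\le Ce^{\kappa n}$. This gives

$$r_{Q'}(f,m^Q)\le\min\big\{4,\ Ce^{\kappa(p+q)}r_Q(f,m^Q)\big\}+4Q'\{\rho^*>C\}.$$

Take $f=\hat m_N$ and $p=\tilde p_N$. By (7) and bounded convergence, the expectation of the first term tends to zero. Now let $C\to\infty$. $\square$

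### C Proof of Theorem 5.2

We use the following standard facts [10, 18]. The entropy rate is affine and upper semicontinuous on $\mathcal M$. The ergodic processes form a $G_\delta$ set. The processes carried by single periodic orbits are dense.

We also need a continuity property. If $g$ is interior and $P_k\in\mathcal M$, then

$$P_k\{m^{P_k}\ne g\}\to0\quad\Longrightarrow\quad P_k\to Q_g.\tag{11}$$

Indeed, every limit point satisfies $E[(X_0-g)1_C]=0$ for all cylinders $C$ in the past, and so equals $Q_g$.

**LEMMA 7.3 (mutually confusable chains)** *Let $g,u$ be interior, and choose constants with $|g|,|u|\le z<z'<1$. For every $L\ge2$ and $\epsilon>0$, there are interior predictors $h^1,\dots,h^L$, bounded in absolute value by $z'$, whose chains $Q_i=Q_{h^i}$ satisfy*

$$Q_i\{h^i\ne g\}<\epsilon,\qquad Q_j\{h^i\ne u\}<\epsilon\quad(i\ne j).$$

PROOF: Put $a=(1-z')/2$. Under any chain whose predictor is bounded by $z'$, a word of length $n$ has probability between $a^n$ and $(1-a)^n$. Fix $n$ with $2^n\ge L$ and $(1-a)^n<\epsilon/2$, and choose $L$ distinct words of length $n$.

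Let $C_i$ be the indicator that the past ends in the $i$th word. Let $g^i$ equal $z'$ where $C_i=1$, and $g$ elsewhere. With $\theta=a^n(z'-z)/2$, define

$$T_j^{(\ell)}=\frac1\ell\sum_{t=-\ell}^{-1}C_j[t]\,(X_t-z),\qquad h^i=\begin{cases}u&\text{if }\max_{j\ne i}T_j^{(\ell)}>\theta,\\ g^i&\text{otherwise.}\end{cases}$$

We show that these predictors work when $\ell$ is large.

For $j\ne i$, we have $h^i\le z$ wherever $C_j=1$. Hence $T_j^{(\ell)}$ is at most the average of the variables $C_j[t](X_t-h^i[t])$. Under $Q_i$ these are martingale differences of variance at most one. Chebyshev's inequality gives

$$Q_i\{h^i\ne g^i\}\le L/(\theta^2\ell).$$

Since $Q_i\{g^i\neq g\}<\epsilon/2$, the first assertion follows. By (11), we also have $Q_i\to Q_{g^i}$ as $\ell\to\infty$.

Let $\mu_j$ be the mean of $C_j[0](X_0-z)$ under $Q_{g^j}$, so that $\mu_j\ge2\theta$. Cutting the average into blocks of length $k$ gives

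$$E_{Q_j}|T_j^{(\ell)}-\mu_j|\le E_{Q_j}|T_j^{(k)}-\mu_j|+4k/\ell.$$

As $\ell\to\infty$, the right side tends to $E_{Q_{g^j}}|T_j^{(k)}-\mu_j|$. By the ergodic theorem, this tends to zero as $k\to\infty$. Thus $Q_j\{T_j^{(\ell)}>\theta\}\to1$. On that event, $h^i=u$ for all $i\ne j$. $\square$

PROOF OF THEOREM 5.2: By (8), $D_u$ is affine and lower semicontinuous, so $\mathcal K_u$ is compact and convex.

Positive chains with $D_u<\kappa$ are dense in $\mathcal K_u$. To see this, mix $P\in\mathcal K_u$ with a small multiple of $Q_u$. The mixture has full support and $D_u<\kappa$. Its Markov approximation of large order $n$ is a positive chain with the same $(n+1)$-dimensional law and at least the same entropy rate. It follows also that the ergodic processes form a dense $G_\delta$ subset of $\mathcal K_u$.

The map $P\mapsto E_P[r_P(\hat m_N,u)]$ is a polynomial in finitely many cylinder probabilities. Hence, for $L\ge2$, the set

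$$\mathcal G_L=\{P\in\mathcal K_u:\ E_P[r_P(\hat m_N,u)]<9/L\text{ for some }N\ge L\}$$

is open in $\mathcal K_u$. We show that it is dense.

Take a positive chain $Q_g$ with $D_u(Q_g)<\kappa$, and a convex neighborhood $U$ of it. Apply Lemma 7.3 with $z,z'$ fixed and $\epsilon\to0$. By (11), each $Q_j$ tends to $Q_g$. Since $d$ is bounded on $[-z',z']^2$, both

$$D_u(Q_j)=E_{Q_j}d(h^j\|u)\qquad\text{and}\qquad E_{Q_j}d(h^j\|h^i)\quad(i\ne j)$$

tend to $E_{Q_g}d(g\|u)<\kappa$. Fix $\epsilon<1/L$ so small that all these quantities are below $\kappa$ and every $Q_j$ lies in $U$.

The likelihood ratio of $Q_j$ to $Q_i$ satisfies

$$\ln\rho_n=O(1)+\sum_{t=-n}^{-1}\ln\frac{1+X_th^j[t]}{1+X_th^i[t]}.$$

By the ergodic theorem, $n^{-1}\ln\rho_n\to E_{Q_j}d(h^j\|h^i)<\kappa$ almost surely under $Q_j$. Lemma 7.2 now gives, for $i\ne j$ and along $\mathcal N$,

$$E_{Q_i}[r_{Q_j}(\hat m_N,u)]\le E_{Q_i}[r_{Q_j}(\hat m_N,h^i)]+4\epsilon\le 4/L+o(1).$$

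The mixture $\bar Q=L^{-1}\sum_iQ_i$ lies in $U\cap\mathcal K_u$. Bounding each term with $i=j$ by $4$, we get

$$E_{\bar Q}[r_{\bar Q}(\hat m_N,u)]=L^{-2}\sum_{i,j}E_{Q_i}[r_{Q_j}(\hat m_N,u)]\le8/L+o(1).$$

So $\bar Q\in\mathcal G_L$, and $\mathcal G_L$ is dense.

By Baire's theorem, the ergodic members of $\bigcap_L\mathcal G_L$ form a dense $G_\delta$ subset of $\mathcal K_u$. They satisfy the first part of (9). The second part follows from the triangle inequality. $\square$

### D Proof of Theorem 5.3

Fix distinct $u,v\in(-1,1)$ with $d(v\|u)<\kappa$, and fix $0<\eta<|u-v|/4$. We build a process whose predictor function is usually near $v$, while the estimate is usually near $u$ at infinitely many sample sizes. The state of the process is stored in $|X_t|$.

**Designs.** A *design* consists of

- a stationary sequence $(S_t,G_t)$, with $S_t$ in a finite set and $G_t\in\{u,v\}$, and
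- disjoint closed intervals $I_s\subset[1-\eta,1]$ of positive length, one for each state $s$.

It generates the process $X_t=Y_tW_t$ as follows. Given $(S,G)$, all the $Y_t$ and $W_t$ are independent, $W_t$ is uniform on $I_{S_t}$, and $Y_t\in\{-1,1\}$ has mean $G_{t-1}$.

A *register* of length $\ell$ is a sequence of the form $(\xi_{t-\ell+1},\dots,\xi_t)$, where the letters $\xi_t$ are i.i.d. and finite-valued. A design is *Markov* if $S_t$ is, up to relabeling, a finite tuple of independent registers, and $G_t$ is a function of $S_t$.

A Markov design generates a simple process. Indeed, $S$ is Markov and finitely dependent, and $X_{t-1}$ determines $S_{t-1}$, so $X$ has these two properties as well. Its finite-dimensional densities are bounded. Its predictor function is

$$m=G_{-1}\,E[W_0\mid S_{-1}],\qquad\text{so that}\qquad|m-G_{-1}|\le\eta|G_{-1}|<\eta.\tag{12}$$

This function is constant on each of the finitely many disjoint closed intervals $\pm I_s$, so it has a $C^\infty$ version.

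**Refinements.** Let $Z_t$ be finite-valued and jointly stationary with a design. Let $\pi(\cdot\mid s)$ be a positive probability vector on the possible values of $Z_0$ given $S_0=s$. For $M\ge2$, the *$M$-refinement* by $Z$ with weights $\pi$ keeps $G_t$ and has state $(S_t,Z_t,J_t)$, where the $J_t$ are new independent variables, uniform on $\{1,\dots,M\}$.

To obtain the intervals $I_{s,z,j}$, cut $I_s$ into $M$ equal parts and cut the $j$th part in the proportions $\pi(\cdot\mid s)$. Then shrink each piece about its midpoint by the factor $1-1/M$.

**LEMMA 7.4 (fine refinements are invisible)** *Let $P,P'$ be generated by two designs, and let $P_M,P'_M$ be generated by $M$-refinements of them, with everything except $M$ fixed. Then $(P_M\otimes P_M')(E)\to(P\otimes P')(E)$ for every Borel set $E$ depending on finitely many coordinates.*

PROOF: Condition on the values of $S_t,Z_t,Y_t$ at the relevant times in both paths. There are finitely many possibilities, and their probabilities do not depend on $M$. The $W_t$ are then independent, have densities bounded uniformly in $M$, and converge weakly to the uniform laws on $I_{S_t}$. Now approximate the indicator of the corresponding section of $E$ by a continuous function in Lebesgue $L^1$. $\square$

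**The inductive step.** Call a design *admissible* if it is Markov, $\Pr\{G_0=u\}<\eta$, and $|I_s|=\sigma\Pr\{S_0=s\}$ for a constant $\sigma>\eta/2$.

A *trap at time $N$* is a compact set of pairs of paths $(x,x')$ that depends on finitely many coordinates and has the following property: the predictor trained on $x_{(1,N)}$ takes a value within $\eta$ of $u$ at the past of $x'$. A process $P$ *charges* a trap if $P\otimes P$ gives it probability greater than $1-\eta$.

**LEMMA 7.5** *Suppose that the process of an admissible design $(S,G,I)$ charges each of finitely many traps. Then there is an admissible design whose process charges those traps and a further trap at an arbitrarily late time. Moreover:*

- *its state is $(S_t,S_t')$, where $S'$ is a tuple of new independent registers;*
- *its interval for $(s,s')$ lies in $I_s$ and is at most half as long;*
- *its sequence $G'$ satisfies $G_t'=u$ whenever $G_t=u$.*

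PROOF: *Step 1: confusable processes.* Fix an integer $L>2/\eta$. For small $\delta>0$ and $1\le i\le L$, let $\nu_i$ be the law on $\{0,1,\dots,L\}$ with $\nu_i(i)=\delta$ and $\nu_i(j)=\delta^2$ for $j\notin\{0,i\}$. Let $Z^1,\dots,Z^L$ be new independent registers of length $\ell=\lceil\delta^{-3/2}\rceil$, where $Z^i$ has letters of law $\nu_i$. Let $A_i$ be the set of words of length $\ell$ containing a letter outside $\{0,i\}$. For $i\ne j$,

$$\Pr\{Z_0^i\in A_i\}\le L\ell\delta^2,\qquad\Pr\{Z_0^j\notin A_i\}\le(1-\delta)^\ell,\qquad D(\nu_j\|\nu_i)=(\delta-\delta^2)\ln\frac1\delta,$$

where $D$ is the Kullback–Leibler divergence. All three quantities tend to zero with $\delta$.

Let $\pi$ be the average of the laws of the $Z_0^i$. For each $i$, take the $M$-refinement by $Z^i$ with weights $\pi$, using the same sequence $J$. Then replace $G_t$ by $G_t^i=\Gamma_i(S_t,Z_t^i)$. Here $\Gamma_i(s,z)$ equals $u$ if $z\in A_i$, and equals the old value of $G$ at $s$ otherwise. The resulting $L$ designs are Markov and have the same intervals. Call their processes $Q_1,\dots,Q_L$.

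Replacing $G$ changes the probability of a trap by at most $L\ell\delta^2$ times its number of coordinates, whatever $M$ is. By Lemma 7.4, we can therefore choose first $\delta$ and then $M$ so that each old trap has $Q_i\otimes Q_j$-probability greater than $1-\eta$, for all $i,j$. We can also require that $\Pr\{G_0^i=u\}<\eta$, that $\sigma(1-1/M)>\eta/2$, and that for $i\ne j$,

$$\Pr\{Z_0^j\notin A_i\}<\frac\eta2,\qquad D(\nu_j\|\nu_i)+d(v\|u)+d(u\|v)\Pr\{Z_0^j\notin A_i\}<\kappa.\tag{13}$$

*Step 2: a new trap.* Let $i\ne j$. The window $X_{(-n,-1)}$ determines the signs and the states $(S_t,Z_t,J_t)$ at those times, and hence $n+\ell-1$ letters $\xi_t$ of the register $Z$. The sequences $S$ and $J$, and the positions within the intervals, contribute nothing to the likelihood ratio of $Q_j$ to $Q_i$. The first sign and the first $\ell-1$ letters contribute a factor bounded above and below. Therefore, under $Q_j$,

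$$\ln\rho_n=O(1)+\sum_{t=-n}^{-1}\left[\ln\frac{\nu_j(\xi_t)}{\nu_i(\xi_t)}+\ln\frac{1+Y_t\Gamma_j(S_{t-1},Z_{t-1})}{1+Y_t\Gamma_i(S_{t-1},Z_{t-1})}\right].$$

By the ergodic theorem,

$$n^{-1}\ln\rho_n\to D(\nu_j\|\nu_i)+E_{Q_j}d(\Gamma_j\|\Gamma_i).$$

The integrand takes only the values $0$, $d(v\|u)$, and $d(u\|v)$. It can exceed $d(v\|u)$ only when $\Gamma_i=v$, which requires $Z\notin A_i$. So the limit is below $\kappa$ by (13).

Since $Q_i$ is simple, Lemma 7.2 shows that $\hat m_N-m^{Q_i}\to0$ in $Q_i\otimes Q_j$-probability along $\mathcal N$. By (12) and (13), the event $|m^{Q_i}-u|\le\eta|u|$ has $Q_j$-probability greater than $1-\eta/2$. Put $\bar Q=L^{-1}\sum_iQ_i$. For all large $N\in\mathcal N$,

$$(\bar Q\otimes\bar Q)\{|\hat m_N-u|\le\eta\}>(1-1/L)(1-\eta/2)>1-\eta.$$

Fix such an $N$ and intersect this event with $\{\tilde p_N\le p\}$, for $p$ large. The result depends on finitely many coordinates. By inner regularity, it contains a trap that $\bar Q$ charges. By Step 1, $\bar Q$ also charges the old traps.

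*Step 3: replacing the mixture by slow switching.* Let $V$ be a new register of length $n$. Each letter carries a uniform label in $\{1,\dots,L\}$ and, independently, is marked with probability $n^{-1/2}$. Let $\Theta_t$ be the label of the latest marked letter of $V_t$, or of the latest letter if none is marked. Then $\Theta_t$ is uniform, and

$$\Pr\{\Theta_t\ne\Theta_{t-1}\}\le n^{-1/2}+(1-n^{-1/2})^{n-1}\to0.$$

Consider the design with state $(S_t,Z_t^{\Theta_t},J_t)$, with $G_t'=G_t^{\Theta_t}$, and with the common intervals of Step 1. As $n\to\infty$, the finite-dimensional laws of its process tend to those of $\bar Q$ in total variation. Fix $n$ so that it charges all the traps.

This design has $\Pr\{G'_0=u\}<\eta$. The state $(s,z,j)$ has probability $\Pr\{S_0=s\}\pi(z)/M$, and the length of its interval is $\sigma(1-1/M)$ times that probability.

Finally, take the $M'$-refinement by $(V_t,Z_t^1,\dots,Z_t^L)$, using the true conditional probabilities as weights. The new state is a relabeling of $(S_t,S'_t)$, where

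$$S'_t=(V_t,Z_t^1,\dots,Z_t^L,J_t,J'_t).$$

It determines $G'_t$, so the design is Markov. Interval lengths equal $\sigma(1-1/M)(1-1/M')$ times the state probabilities. For large $M'$, the design is admissible, and by Lemma 7.4 its process charges all the traps. $\square$

PROOF OF THEOREM 5.3: Start from the design with one state, interval $[1-\eta,1]$, and $G_t=v$. Repeated use of Lemma 7.5 gives designs $(S^k,G^k,I^k)$ with processes $P_k$, and traps $E_k$ at times $N_k\to\infty$, such that $P_k$ charges $E_1,\dots,E_k$. Realize all the registers independently on one probability space.

The intervals $I^k_{S_t^k}$ decrease to a point $W_t$. Since the intervals at each stage are disjoint, $W_t$ determines and is determined by $(S_t^k)_{k\ge1}$. The latter amounts to a countable tuple of independent registers, so $W$ is Markov. As $k$ grows, $G^k_t$ changes at most once. Its limit $G_t$ is a function of $W_t$, and $\Pr\{G_0=u\}\le\eta$.

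Let $U_t$ be new i.i.d. variables, uniform on $[-1,1]$. Put $X_t=W_t$ if $U_t<G_{t-1}$, and $X_t=-W_t$ otherwise. The law $P$ of $X$ is first-order Markov. It is ergodic because $X$ is a stationary coding of an i.i.d. sequence. Its predictor function $G_{-1}E[W_0\mid W_{-1}]$ is within $\eta$ of $v$ with probability at least $1-\eta$.

If the signs at every stage are generated from the same $U_t$, the processes of the successive stages converge to $X$ coordinatewise almost surely. Hence $P_k\to P$ weakly. Under each $P_k$, the density of $X_0$ is at most $2/\eta$, and this bound passes to $P$. Since the traps are closed, the portmanteau theorem gives $(P\otimes P)(E_k)\ge1-\eta$ for every $k$. Consequently,

$$R_{N_k}(P)\ge(1-2\eta)\,(|u-v|-2\eta)^2\quad\text{for all }k.$$

Let $\eta\to0$ and take the supremum over $d(v\|u)<\kappa$. By the continuity of $\Phi$, the result is $\Phi(\kappa)$. $\square$

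### E Proofs of Theorems 3.1, 4.1, and 4.2

Put $\gamma=1$ in the binary case. The lower bounds are trivial when $\kappa=0$. For $0<\kappa'<\kappa$, the definition of $\kappa$ provides $\gamma'<\gamma$ and an infinite set $\mathcal N$ such that

$$e^{\kappa'p_N}\le N^{\gamma'}\quad\text{for }N\in\mathcal N.\tag{14}$$

PROOF OF THEOREM 3.1: (a) A simple process $Q$ satisfies Assumption 3.1 with $q=1$ and every $s$, whatever $\beta$ and $c$ are. So (3) gives $R_N(Q)=o(N^{-\gamma'})$. By (14) and Markov's inequality, the estimator is $\kappa'$-accurate on the simple processes. Apply Theorem 5.3 and let $\kappa'\uparrow\kappa$.

(b) Choose $k_1(N)\uparrow\infty$ with $k_1\le\min\{\ln N,\sqrt{p_N}\}$ for large $N$. Apply Figure 1 to each realization of the Legendre estimator of [11] with this cap, using

$$w_N=p_N-\lceil\sqrt{p_N}\rceil,\qquad\kappa_N=\gamma(\ln N)/w_N.$$

For the finitely many remaining $N$, use the zero predictor. The result has memory at most $p_N$. Since $e^{-\kappa_Nw_N}=N^{-\gamma}$, inequality (5) shows that it satisfies (3). Since $w_N\to\infty$ and $\limsup\kappa_N=\kappa$, inequality (6) and (4) give $\limsup R_N(P)\le\Phi(\kappa)$ for every $P$. $\square$

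PROOF OF THEOREM 4.1: By (14), a memory-universal estimator is $\kappa'$-accurate on the positive chains. Take constants $u,v$ with $d(v\|u)\le\kappa'$. The i.i.d. process $Q_v$ satisfies $D_u(Q_v)\le\kappa'$. Theorem 5.2 therefore gives ergodic processes $P$ arbitrarily close to $Q_v$ with

$$\limsup_NR_N(P)\ge r_P(u,m^P)\ge(u-E_PX_0)^2.$$

Hence $B\ge\Phi(\kappa')$, and we let $\kappa'\uparrow\kappa$.

For the upper bound, the proof of Theorem 3.1(b) applies once we have a memory-universal estimator with cap $k_1\uparrow\infty$, where $k_1\le\min\{\ln\ln N,\sqrt{p_N}\}$ for large $N$. The following standard construction suffices.

For a word $\omega$ of length $k\le k_1$, let $n(\omega)$ count the times $t\in(k_1,N]$ with $X_{(t-k,t-1)}=\omega$. Let $\hat\mu(\omega)$ be the mean of $X_t$ over those times, or zero if there are none. Let $\tilde p_N$ be the least $k\ge1$ such that $|\hat\mu(\omega)-\hat\mu(\omega')|\le N^{-1/4}$ for every word $\omega$ of length $k_1$ and its suffix $\omega'$ of length $k$. Predict by applying $\hat\mu$ to the last $\tilde p_N$ symbols.

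Let $Q$ be a positive chain with least memory $q\ge1$ and transition probabilities at least $a$. For large $N$, the count $n(\omega)$ stochastically dominates a binomial variable with $\lfloor N/(2k)\rfloor$ trials and success probability $a^k$. For $k\ge q$, the quantity $M(\omega)=n(\omega)(\hat\mu(\omega)-m^Q(\omega))$ is a sum of at most $N$ bounded martingale differences. The Chernoff and Azuma inequalities and a union bound show that, with probability $1-O(1/N)$,

$$n(\omega)\ge a^kN/(8k)\quad\text{and}\quad|M(\omega)|\le N^{0.6}$$

for all words of length $q\le k\le k_1$.

On this event, for large $N$, each such $\hat\mu(\omega)$ is within $N^{-0.3}$ of $m^Q(\omega)$. So $k=q$ passes the test. Every $k<q$ fails it, because two words with the same last $k$ symbols have values of $m^Q$ that differ by a fixed amount. Thus $\tilde p_N=q$ on this event. Since $EM(\omega)^2\le N$, the risk is $O(1/N)$. $\square$

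PROOF OF THEOREM 4.2: By the facts quoted in Subsection VII.C, a generic $P\in\mathcal M$ is ergodic and has zero entropy rate, so that $m^P=X_0$ almost surely.

Suppose that the estimator is $\kappa'$-accurate on the positive chains. For each rational-valued interior $u$, the set

$$O_u=\Big\{P\in\mathcal M:\ E_P\ln\frac{2}{1+uX_0}<\kappa'\Big\}$$

is open in $\mathcal M$ and contained in $\{D_u\le\kappa'\}$. By Theorem 5.2, the members of $O_u$ that violate (9) form a meager subset of $\mathcal M$. There are countably many such $u$. Hence a generic $P$ satisfies (9) for every such $u$ with $P\in O_u$.

Fix a $P$ with all these properties, and a rational $\lambda\in(2e^{-\kappa'}-1,1)$. Choose a finite-memory $\{-1,1\}$-valued predictor $\chi$ with $P\{\chi\ne X_0\}$ small, and put $u=\lambda\chi$. Then $P\in O_u$, and $r_P(u,m^P)$ is arbitrarily close to $(1-\lambda)^2$. Letting $\lambda\downarrow2e^{-\kappa'}-1$ gives

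$$\limsup_NR_N(P)\ge4(1-e^{-\kappa'})^2.$$

In (a), the estimator is $\kappa'$-accurate for every $0<\kappa'<\kappa$, by (14). In (b), it is $\kappa'$-accurate for every $\kappa'>0$, directly from (7). Intersecting the generic sets along a sequence $\kappa'\uparrow\kappa$, or $\kappa'\uparrow\infty$, completes the proof. $\square$

## References

[1] T. M. Adams and A. B. Nobel, "On density estimation from ergodic processes," *Ann. Probab.*, vol. 26, no. 2, pp. 794–804, 1998.

[2] P. H. Algoet, "Universal schemes for prediction, gambling and portfolio selection," *Ann. Probab.*, vol. 20, pp. 901–941, 1992. Correction: vol. 23, pp. 474–478, 1995.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, vol. 72, pp. 21–37, 2008.

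[5] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Inform. Theory*, vol. 49, no. 6, pp. 1491–1498, 2003.

[6] L. Györfi and G. Lugosi, "Strategies for sequential prediction of stationary time series," in *Modeling Uncertainty*, M. Dror, P. L'Ecuyer, and F. Szidarovszky, Eds., pp. 225–248, Kluwer, 2002.

[7] L. Györfi, G. Morvai, and S. Yakowitz, "Limits to consistent on-line forecasting for ergodic time series," *IEEE Trans. Inform. Theory*, vol. 44, no. 2, pp. 886–892, 1998.

[8] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[9] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] P. Walters, *An Introduction to Ergodic Theory*, Springer-Verlag, 1982.

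[11] D. S. Modha and E. Masry, "Memory-universal prediction of stationary random processes," *IEEE Trans. Inform. Theory*, vol. 44, no. 1, pp. 117–133, 1998. Numbering follows the manuscript of June 2, 1997.

[12] M. Mohri, C. Sanford, J. Schneider, K. Vodrahalli, and Y. Wu, "Next-token prediction and regret minimization," arXiv:2603.28499, 2026.

[13] G. Morvai, S. Yakowitz, and P. Algoet, "Weakly convergent nonparametric forecasting of stationary time series," *IEEE Trans. Inform. Theory*, vol. 43, pp. 483–498, 1997.

[14] G. Morvai, S. Yakowitz, and L. Györfi, "Nonparametric inference for ergodic, stationary time series," *Ann. Statist.*, vol. 24, no. 1, pp. 370–379, 1996.

[15] A. B. Nobel, "Limits to classification and regression estimation from ergodic processes," *Ann. Statist.*, vol. 27, no. 1, pp. 262–273, 1999.

[16] D. S. Ornstein, "Guessing the next output of a stationary process," *Israel J. Math.*, vol. 30, pp. 292–296, 1978.

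[17] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

[18] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, pp. 648–656, 1961.

[19] B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Problems Inform. Transmission*, vol. 24, pp. 87–96, 1988.

[20] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. 50th ACM Symp. Theory of Computing*, 2018; arXiv:1612.02526.
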